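# Efficient Cross-Silo Federated Learning without Perfect Information: A Peer Knowledge Perspective

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang and Wong designed a mechanism for cross-silo federated learning (FL) to attain social efficiency, individual rationality, and budget balance in every Nash equilibrium. Their analysis requires concave payoffs that are known to all organizations. We obtain these properties without concavity and with much less knowledge. We consider three or more risk-neutral organizations with quasilinear payoffs from known compact sets, and a common prior that the server does not know. An organization is *covered* if each of its false payoff functions can be ruled out by some peer. We construct one mechanism, budget balanced at all message profiles, with the following guarantee. If all organizations except a designated leader are covered, then a Bayesian Nash equilibrium exists, and every such equilibrium is ex post efficient and ex post individually rational. The server need not know who is informed about whom. In any equilibrium under any other common prior, the welfare loss and the violation of individual rationality are at most an absolute constant times the uncertainty that the peers leave unresolved. Finally, we give instances with two uncovered organizations in which no mechanism attains the three properties and an error of this linear order is unavoidable.**

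***Index Terms*—Federated learning, incentive mechanism, public goods, full implementation, peer knowledge.**

## I. Introduction

### A. Background and Motivation

Organizations that train a model by cross-silo federated learning (FL) share the result but bear their own costs. They therefore have to agree on a training plan and on compensation. Tang and Wong [1] treated this as a public goods problem and adapted a mechanism of the kind introduced by Walker [2]. Their main theorem states that every Nash equilibrium (NE) maximizes the social welfare. Two accompanying propositions give individual rationality and budget balance.

That theorem concerns a game of perfect information, in which each organization knows the valuation and costs of all the others. The distributed algorithm in [1] avoids this knowledge, but presumes that the organizations follow its updates. In practice, knowledge is scattered. A competitor may know what a model is worth to a hospital, while another organization that uses the same cloud provider knows the hospital's costs.

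Three difficulties arise in using such knowledge. First, some knowledge is indispensable: with independent private values, the three properties can conflict [3], and the best general guarantee in two-sided markets is half of the optimal gains from trade [4], [5]. Second, the server cannot tell an informed peer from one that is guessing. Third, punishing disagreement is insufficient, because the organizations may agree on false reports.

Later FL mechanisms also rely on NE. Murhekar *et al.* [6] gave a budget-balanced welfare-maximizing mechanism, and Alkarmi *et al.* [7] applied personalized prices to heterogeneous data. For general public goods, Healy and Mathevet [8] designed mechanisms whose NE are stable under adaptive play. These works do not treat strategic organizations that are only partly informed about each other.

Implementation theory is closer to our problem. Building on challenges [9] and lotteries [10], Chen *et al.* [11] obtained exact implementation in mixed NE by finite mechanisms, under complete information. Sjöström [12] used reports about neighbors and restricted attention to undominated NE. The Bayesian constructions in [13], [14] allow incomplete information, but are tailored to a given information structure. Chen and Micali [15] used set-valued beliefs in auctions. The closest information model is that of Chen, Li, and Li [16], who allow an unknown knowledge graph and approximate the optimal auction revenue under two-step dominance. Reports about network neighbors have also been used to rank agents [17] and to allocate a good [18]. To our knowledge, no earlier mechanism attains the three properties in every equilibrium from scattered knowledge whose structure is unknown to the designer.

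### B. Solution and Contributions

In our mechanism, each organization bids a payoff function, and its peers state which bids they consider possible. A dissatisfied organization can raise a challenge, under which the peers are scored. The scores are scaled so that challenges persist only to the extent that the peers are truly uncertain. Our contributions are as follows.

- **Incentive Mechanism:** For $N\ge3$ risk-neutral organizations with quasilinear payoffs from known compact sets, we construct a budget-balanced mechanism that does not depend on their common prior. If all organizations except a designated leader are covered, an equilibrium exists, and all equilibria, including mixed ones, are ex post efficient and individually rational. Thus $N-1$ knowledge relations suffice in place of $N(N-1)$, and concavity is not needed.
- **Robustness:** For any common prior, the errors in any equilibrium are at most $90$ times the total residual uncertainty about the non-leaders. We also bound the errors when peers are occasionally wrong. Outside the covered case, we prove that an equilibrium exists when the signal sets and the sets of payoff functions are finite.
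- **Performance Limits:** Within the model of [1], we give instances with two uncovered organizations in which every unsubsidized mechanism has an error of the same linear order.

These gains have a price. Unlike the mechanism in [1], ours needs bounds on the payoffs and larger messages, and it uses a lottery when a challenge is raised.

Section II gives the model, and Section III gives the mechanism and the main theorem. Section IV treats mistaken peers, Section V gives the limits, and Section VI concludes. We write $\|\cdot\|$ for the supremum norm, $\mathbb 1\{\cdot\}$ for an indicator, and $a^-=\max\{-a,0\}$.

## II. System Model

### A. FL Model and Payoffs

Let $\mathcal N=\{0,\dots,N-1\}$ be the set of organizations, with $N\ge3$. In [1], a training plan is a vector $\boldsymbol f$ of processing capacities. If organization $n$ needs $b_n$ CPU cycles and $\tau_n$ seconds of communication per round, a deadline $T$ allows

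$$r(\boldsymbol f)=T\big/\max_{n\in\mathcal N}\{b_n/f_n+\tau_n\}$$

rounds, with $r(\boldsymbol f)=0$ if some $f_n=0$. The gain in precision is $g(\boldsymbol f)=\epsilon_0/\epsilon_1-\epsilon_0/(\epsilon_1+Kr(\boldsymbol f))$, for positive constants $\epsilon_0,\epsilon_1,K$. The *net value* of organization $n$ is

$$v_n(\boldsymbol f)=u_ng(\boldsymbol f)-C_n^{\rm comm}r(\boldsymbol f)-C_n^{\rm invt}f_n-C_n^{\rm comp}f_n^2b_nr(\boldsymbol f).\tag{1}$$

The valuation $u_n$ and the three cost coefficients are nonnegative and private. We work in the following more general setting.

**Assumption 1.** *The plans form a compact metric space $\mathcal F$ containing a null plan $\boldsymbol 0$. Each $v_n$ belongs to a publicly known set $\mathcal V_n$ of continuous functions on $\mathcal F$ that vanish at $\boldsymbol 0$. Each $\mathcal V_n$ is compact in $\|\cdot\|$, and $H>0$ bounds the norms of all these functions. Organization $n$ maximizes the expectation of $v_n(\boldsymbol f)+m_n$, where $m_n$ is the money it receives.*

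Model (1) satisfies Assumption 1 when $\boldsymbol f$ ranges over a box and the parameters range over compact sets. If the coefficients $C_n^{\rm invt}$ are bounded away from zero, a large box loses nothing, since every optimal plan has $C_n^{\rm invt}f_n\le(\epsilon_0/\epsilon_1)\sum_ju_j$. Assumption 1 also admits integer numbers of rounds, nonconcave learning curves, and plans in which organizations join different rounds. As in [1], the announced plan and transfers are carried out.

### B. Knowledge of the Organizations

An *information structure* is a common prior over signals $(t_n,n\in\mathcal N)$ in standard Borel spaces. Organization $n$ observes $t_n$, and $v_n$ is a Borel function of $t_n$. The signals may be arbitrarily correlated.

For $w\ne n$, let $\mathcal K_{n,w}\subseteq\mathcal V_n$ be the support of the conditional distribution of $v_n$ given $t_w$. This closed set consists of the net values that $w$ cannot rule out, and it contains $v_n$ almost surely. The *residual uncertainty* about $n$ is $\sigma_n$, where

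$$\Delta_n=\max\Big\{\|z-v_n\|:z\in\bigcap_{w\ne n}\mathcal K_{n,w}\Big\},\qquad\sigma_n=\sqrt{\mathbb E[\Delta_n^2]}.\tag{2}$$

It is related in spirit to informational size [19]. We call $n$ *covered* if $\sigma_n=0$. This holds in each of the following cases:

- There is perfect information, as in [1].
- Some peer knows $v_n$. The identity of that peer may be random and unknown to everyone else.
- In model (1), one peer knows $u_n$ and another knows the cost coefficients.

The server names organization $0$ the *leader*. We assume nothing about $\sigma_0$. The other organizations are *members*. They form the set $\mathcal M$, of size $M=N-1$.

### C. Problem Formulation

Let $W=\sum_{n\in\mathcal N}v_n$. For a mechanism and a strategy profile, define

$$\mathrm{Loss}=\mathbb E\Big[\max_{\mathcal F}W-W(\boldsymbol f)\Big],\qquad\mathrm{Short}=\sum_{n\in\mathcal N}\mathbb E\big[(v_n(\boldsymbol f)+m_n)^-\big].\tag{3}$$

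The expectations are over the signals, the messages, and the server's lottery. We seek the ex post forms of the properties in [1].

- **P1** Social efficiency: $\mathrm{Loss}=0$.
- **P2** Individual rationality: $\mathrm{Short}=0$.
- **P3** Budget balance: $\sum_nm_n=0$.

*Remark 1.* Theorem 1 of [1] needs a qualification. In that mechanism, organization $n$ submits $\gamma_n\in[0,\bar r]$ and $\pi_n\in\mathbb R$, where $\bar r=T/\max_n\tau_n$. The number of rounds is the average of the $\gamma_n$, and $n$ receives $\pi_{n+1}-\pi_{n+2}$ per round, with indices modulo $N$.

Take $\gamma_0=\bar r$ and all other $\gamma_n=0$. Choose the prices so that organization $0$ receives $(N-1)A$ per round and each other organization pays $A$. Organization $0$ can only lower the number of rounds. Any other organization can only raise it, to at most $2\bar r/N<\bar r$. Net values are Lipschitz in the number of rounds on $[0,2\bar r/N]$, so this profile is an NE for large $A$. It gives $\bar r/N$ rounds whatever the net values are.

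We therefore compare with the intended reading of [1], in which each organization can reach every feasible number of rounds, as in [2].

## III. Incentive Mechanism Design

Several ingredients are known. The leader is a residual claimant, as in a Groves mechanism [20]. The use of a challenge to activate a lottery, which elicits a second report that is then used to check other agents, follows [9]–[11]. Our lottery is that of Becker, DeGroot, and Marschak [21]. Rewarding a small set while penalizing a miss resembles interval scoring [22]. The new step is to weight the reward and the penalty by different powers of a continuous challenge level. This lets the server combine peers without knowing which of them are informed.

### A. Incentive Mechanism

Set $\beta=1/(4M)$ and $\theta=1/(24M)$. Fix probability measures of full support, $\nu$ on $\mathcal F$ and $\mu_n$ on $\mathcal V_n$. They need not be related to the prior. For closed $\mathcal S\subseteq\mathcal V_n$, define

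$$\rho_n(\mathcal S)=\frac1{3H}\int\operatorname{dist}(z,\mathcal S)\,\mu_n(dz),\qquad\operatorname{dist}(z,\emptyset)=3H.\tag{4}$$

Then $0\le\rho_n\le1$ and $\rho_n(\mathcal V_n)=0$. Passing to a proper closed subset strictly increases $\rho_n$, because the distance increases in a neighborhood of any removed point.

For each member $n$ and each $w\ne n$, fix a third organization $a(n,w)\notin\{n,w\}$. Ties are broken by fixed Borel selections.

**Mechanism 1** (Peer Knowledge Mechanism)**.** *The organizations simultaneously submit the following messages.*

- *Each organization $n$ submits a bid $z_n\in\mathcal V_n$.*
- *Each member $n$ submits a challenge level $x_n\in[0,1]$ and a second report $y_n\in\mathcal V_n$.*
- *Each organization $w$ submits a closed, possibly empty, set $\mathcal S_{n,w}\subseteq\mathcal V_n$ for each member $n\ne w$.*

*The server computes from the bids a maximizer $\boldsymbol f^z$ of $\sum_{n\in\mathcal N}z_n$. It then draws one branch, which determines the plan $\boldsymbol f$.*

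- *Trial of member $n$, with probability $\beta x_n$: the plan maximizes $y_n-z_n$.*
- *Probe of member $n$, with probability $\beta x_n^2$: the server independently draws $\boldsymbol f'\sim\nu$ and $p$ uniform on $[-H,H]$. If $y_n(\boldsymbol f')\ge p$, the plan is $\boldsymbol f'$ and the probe price is $p$. Otherwise, the plan is $\boldsymbol 0$ and the probe price is zero.*
- *Regular branch, with the remaining probability, which is at least $1/2$: the plan is $\boldsymbol f^z$.*

*The following payments are made for each member $n$. A negative payment goes in the opposite direction.*

- *Price and fee: $n$ pays the leader $z_n(\boldsymbol f)$, replaced by the probe price in its own probe. It also pays the leader a fee of $4\beta Hx_n^2$.*
- *Fines: for each $w\ne n$ with $z_n\notin\mathcal S_{n,w}$, member $n$ pays $8H$ to $a(n,w)$, unless the branch is the trial of $n$.*
- *Scores: for each $w\ne n$, organization $a(n,w)$ pays $w$ the amount*

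$$Hx_n\big(\theta x_n\rho_n(\mathcal S_{n,w})-\mathbb 1\{y_n\notin\mathcal S_{n,w}\}\big).\tag{5}$$

A member challenges if it is being fined or prefers another plan at its own bid prices. The probe then makes its second report truthful, and its peers gain by removing everything that they know to be false. An uninformed peer may also gamble and remove the truth. However, the reward in (5) is quadratic in $x_n$, while the penalty is linear. Such gambles are therefore too rare to sustain the challenge that pays for them.

### B. Analysis of the Strategies of the Organizations

*1) Game of the Organizations:* We give closed sets the Hausdorff topology, with $\emptyset$ isolated. All message spaces are then compact, and intersections and conditional supports are Borel maps.

**Game 1** (Message Submission)**.**

- *Players: the organizations in $\mathcal N$.*
- *Strategies: Borel maps from a player's signal to distributions over its messages.*
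- *Payoffs: $\mathbb E[v_n(\boldsymbol f)+m_n]$ under Mechanism 1.*

**Definition 1** (Bayesian Nash Equilibrium)**.** *A strategy profile is a Bayesian Nash equilibrium (BNE) if no player can raise its payoff by changing its own strategy.*

Under perfect information, this includes all pure and mixed NE. It also includes correlated equilibria, since the signals may contain a correlation device.

*2) Equilibrium and Properties:* For a member $n$, let $e_n=v_n-z_n$. Let $J_n(z)$ be the number of peers $w$ with $z\notin\mathcal S_{n,w}$. Define

$$R_n=\max_{\mathcal F}e_n-e_n(\boldsymbol f^z),\qquad G_n=R_n+8HJ_n(z_n),\qquad\xi_n=\sqrt{\mathbb E[x_n^2]}.\tag{6}$$

Thus $G_n\ge0$ is the most that $n$ can gain when its trial replaces the regular branch. Let $\mathbb E_n$ denote expectation given the signal and the message of $n$.

**Lemma 1** (Equilibrium Conditions)**.** *In any BNE of Game 1, the following hold almost surely for every member $n$.*

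*(a) The plan $\boldsymbol f^z$ maximizes $v_0+\sum_{j\in\mathcal M}z_j$.*

*(b) If $x_n>0$, then $y_n=v_n$. Moreover, $2Hx_n\le\mathbb E_n[G_n]\le12Hx_n+x_n\mathbb E_n[G_n]$.*

*(c) $6H\,\mathbb E_n[J_n(z_n)]\le\|e_n\|+8H\,\mathbb E_n[J_n(v_n)]$.*

*(d) $\mathbb E[x_nJ_n(v_n)]\le\xi_n^2/24$.*

*(e) If $x_n>0$, then $\mathcal S_{n,w}\subseteq\mathcal K_{n,w}$ for all $w\ne n$.*

Appendix A contains the proof. The next lemma, proved in Appendix B, converts these conditions into bounds on the errors in (3).

**Lemma 2** (Error Bound)**.** *Fix a BNE. For each member $n$, let $D_n\ge0$ be a bounded random variable such that*

$$\|e_n\|\le D_n+2HJ_n(z_n)\quad\text{almost surely on }\{x_n>0\},\tag{7}$$

*and let $d_n=\mathbb E[x_nD_n]$. Then $H\xi_n^2\le5d_n$, and*

$$\max\{\mathrm{Loss},\mathrm{Short}\}\le\sum_{n\in\mathcal M}(16H\xi_n+10d_n).\tag{8}$$

**Theorem 1** (Efficiency and Individual Rationality)**.** *Let $N\ge3$ and let Assumption 1 hold. Under any information structure, every BNE of Game 1 satisfies*

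$$\max\{\mathrm{Loss},\mathrm{Short}\}\le90\sum_{n\in\mathcal M}\sigma_n.\tag{9}$$

*In particular, if all members are covered, then in every BNE the plan almost surely maximizes the social welfare and every realized payoff is almost surely nonnegative.*

The proof is in Appendix C. The constant in (9) does not depend on $N$, $H$, $\mathcal F$, or the sets $\mathcal V_n$, and the mechanism does not use the values $\sigma_n$.

**Proposition 1** (Existence)**.** *Game 1 has a BNE in each of the following cases.*

*(a) All members are covered. One BNE is the truthful profile $z_n=v_n$, $y_n=v_n$, $x_n=0$, $\mathcal S_{n,w}=\mathcal K_{n,w}$.*

*(b) The signal sets and the sets $\mathcal V_n$ are finite.*

The proof is in Appendix D. We do not claim existence in other cases. In the truthful profile, the members break even and the leader receives the surplus.

**Proposition 2** (Budget Balance)**.** *For every message profile and every outcome of the lottery, $\sum_{n\in\mathcal N}m_n=0$.*

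This holds because every payment passes from one organization to another.

## IV. Robustness to Mistaken Peers

The supports in (2) are sensitive to rare events. A peer may be almost sure of $v_n$ without being able to rule anything out. Such perturbations can overturn implementation results that assume perfect information [23]. We now show that the guarantee of Mechanism 1 degrades continuously under them.

Let $\widetilde{\mathcal K}_{n,w}\subseteq\mathcal V_n$ be any closed set that is a Borel function of $t_w$, such as a confidence set. Fix $\delta\in(0,2H]$. Define $\widetilde\Delta_n$ and $\widetilde\sigma_n$ as in (2), with $\mathcal K_{n,w}$ replaced by $\{z\in\mathcal V_n:\operatorname{dist}(z,\widetilde{\mathcal K}_{n,w})\le\delta\}$ and with $\max\emptyset=0$. Let

$$\omega_n=\frac{\delta}{9H}\inf_{z\in\mathcal V_n}\mu_n\{z':\|z'-z\|\le\delta/3\},\qquad\eta_n=\frac1{\theta\omega_n}\sum_{w\ne n}\Pr[v_n\notin\widetilde{\mathcal K}_{n,w}].$$

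Compactness and full support give $\omega_n>0$.

**Proposition 3** (Rare Mistakes)**.** *Under the assumptions of Theorem 1, every BNE satisfies*

$$\max\{\mathrm{Loss},\mathrm{Short}\}\le\sum_{n\in\mathcal M}\big(90\widetilde\sigma_n+71H\eta_n^{1/4}\big).$$

The proof is in Appendix E. For example, suppose that each member has a peer whose estimate of $v_n$ is within $\delta$ with probability at least $1-q$. Take the $\delta$-ball around the estimate for that peer, and $\mathcal V_n$ for the others. Then $\widetilde\sigma_n\le3\delta+2H\sqrt q$ and $\eta_n\le q/(\theta\omega_n)$. Hence, with the mechanism fixed, both errors tend to zero uniformly over equilibria as the estimation errors tend to zero in probability.

## V. Performance Limits

Theorem 1 exempts one organization from being covered. We show that it cannot exempt two, by adapting the information rent argument of [3].

**Theorem 2** (Two Uncovered Organizations)**.** *Consider model (1) on a box $[0,f^{\max}]^N$ with $f^{\max}>0$, with fixed cost coefficients and $\sum_nC_n^{\rm comm}>0$. For any two organizations $i$ and $j$, there are a constant $c>0$ and a finite information structure, in which only $i$ and $j$ are uncovered, with the following property. If all net values are multiplied by any $\lambda\in(0,1]$, then every BNE of every mechanism with integrable transfers and $\mathbb E[\sum_nm_n]\le0$ satisfies*

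$$\mathrm{Loss}+\mathrm{Short}\ge c\,(\sigma_i+\sigma_j)>0.$$

*The mechanism may depend on the information structure and on $\lambda$.*

The proof is in Appendix F. Since $\sigma_i$ and $\sigma_j$ are proportional to $\lambda$, the linear order in (9) cannot be improved. We have not optimized the constant.

One might hope to replace coverage by the weaker requirement that the pooled signals of the peers determine $v_n$, in the spirit of non-exclusive information [13]. This is not possible either.

**Corollary 1** (Pooled Signals)**.** *Suppose that a mechanism never requires a subsidy and has a BNE with integrable transfers in an instance of Theorem 2. Then there is a finite information structure in which each $v_n$ is determined by the signals of the other organizations, but some BNE violates P1 or P2.*

The proof is in Appendix G. The corollary applies, for example, to every unsubsidized mechanism with finite message sets and bounded transfers.

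## VI. Conclusion

Under Assumption 1 and a common prior, efficient, individually rational, and budget-balanced cross-silo FL among three or more organizations requires neither concavity nor perfect information. It suffices that the peers of each non-leader can, between them, rule out its false net values. One mechanism serves all such information structures, and its equilibrium errors grow at most linearly with the residual uncertainty. Open questions include whether smaller messages suffice, and whether the guarantee can be extended to colluding organizations or to organizations without a common prior.

## Appendix

### A. Proof for Lemma 1

We first compute payoffs at a fixed message profile, averaged over the server's lottery. In its own probe, the expected net value of member $n$ minus the probe price is

$$P_n(y_n)=\int\frac1{2H}\int_{-H}^{y_n(\boldsymbol f')}\big(v_n(\boldsymbol f')-p\big)\,dp\,\nu(d\boldsymbol f')=\frac1{4H}\int\big[(v_n+H)^2-(v_n-y_n)^2\big]d\nu.$$

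Since $\nu$ has full support and the functions are continuous, $v_n$ is the unique maximizer of $P_n$. Also, $0\le P_n(v_n)\le H$.

The triple $(z_n,x_n,y_n)$ affects the payoff of member $n$ only through

$$\Pi_n=\mathbb E_{\rm lot}\big[e_n(\boldsymbol f)\mathbb 1\{\text{not the probe of }n\}\big]+\beta x_n^2\big(P_n(y_n)-4H\big)-8H(1-\beta x_n)J_n(z_n),\tag{10}$$

where $\mathbb E_{\rm lot}$ averages over the lottery. Indeed, its scores and its expected transfers as a third organization depend only on the triples of other members and on the submitted sets. Since $\beta\le1/4$,

$$\Pi_n\le\|e_n\|-6HJ_n(z_n).\tag{11}$$

The set $\mathcal S_{n,w}$ does not affect the plan. Because $a(n,w)\ne w$, it affects the payoff of $w$ only through (5).

Each deviation below is a Borel function of the deviator's signal and original message, and is therefore a valid strategy.

*(a)* The bid $z_0$ affects the leader only in the regular branch, through $(v_0+\sum_{j\in\mathcal M}z_j)(\boldsymbol f^z)$. The probability of this branch is at least $1/2$ and does not depend on $z_0$. The bid $v_0$ attains the maximum of this function for all bids of the members. Hence the equilibrium bid attains it almost surely.

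*(b)* Let $Q_n=4H+e_n(\boldsymbol f^z)-P_n(v_n)$, so that $H\le Q_n\le6H$. The trial and the probe of $n$ take their probability from the regular branch. By (10),

$$\Pi_n\le A_n+\beta(x_nG_n-x_n^2Q_n)-\beta x_n^2\big(P_n(v_n)-P_n(y_n)\big),\tag{12}$$

where $A_n$ is the value of $\Pi_n$ at $x_n=0$. None of $A_n,G_n,Q_n$ depends on $(x_n,y_n)$. Equality holds in (12) when $y_n=v_n$, since the trial plan then maximizes $e_n$.

The function $x\mapsto x\mathbb E_n[G_n]-x^2\mathbb E_n[Q_n]$ has the unique maximizer

$$x_n'=\min\Big\{1,\frac{\mathbb E_n[G_n]}{2\,\mathbb E_n[Q_n]}\Big\}$$

on $[0,1]$. Replacing $(x_n,y_n)$ by $(x_n',v_n)$ is therefore profitable unless, almost surely, $x_n=x_n'$ and $x_n^2(P_n(v_n)-P_n(y_n))=0$. The second equality gives $y_n=v_n$ when $x_n>0$. The first gives $2Hx_n\le\mathbb E_n[G_n]$.

If $x_n<1$, then $\mathbb E_n[G_n]=2x_n\mathbb E_n[Q_n]\le12Hx_n$. If $x_n=1$, the upper bound in (b) is immediate.

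*(c)* Switching to the triple $(v_n,0,v_n)$ gives $\Pi_n=-8HJ_n(v_n)$. Member $n$ can make this switch on any event determined by its signal and message. Thus its equilibrium value satisfies $\mathbb E_n[\Pi_n]\ge-8H\,\mathbb E_n[J_n(v_n)]$ almost surely. Combining this with (11) proves (c).

*(d)* Organization $w$ can obtain a score of zero by submitting $\mathcal V_n$. Its expected equilibrium score is thus nonnegative. By (b) and $\rho_n\le1$,

$$\mathbb E\big[x_n\mathbb 1\{v_n\notin\mathcal S_{n,w}\}\big]\le\theta\xi_n^2.$$

Summing over the $M$ peers of $n$ proves (d).

*(e)* Let $w$ replace $\mathcal S_{n,w}$ by $\mathcal S_{n,w}\cap\mathcal K_{n,w}$. Almost surely on $\{x_n>0\}$, we have $y_n=v_n\in\mathcal K_{n,w}$, so the penalty in (5) is unchanged. Equilibrium requires

$$\mathbb E\big[x_n^2\big(\rho_n(\mathcal S_{n,w}\cap\mathcal K_{n,w})-\rho_n(\mathcal S_{n,w})\big)\big]\le0.$$

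The integrand is nonnegative. It is positive whenever $x_n>0$ and $\mathcal S_{n,w}\not\subseteq\mathcal K_{n,w}$, so that event has probability zero. ∎

### B. Proof for Lemma 2

*Challenge levels.* Fix a member $n$, and write

$$X=\mathbb E[x_n\|e_n\|],\qquad B=H\,\mathbb E[x_nJ_n(z_n)],\qquad B^\circ=H\,\mathbb E[x_nJ_n(v_n)].$$

Multiplying (7) and Lemma 1(c) by $x_n$ and taking expectations gives $X\le d_n+2B$ and $6B\le X+8B^\circ$. Hence $4B\le d_n+8B^\circ$. Using $R_n\le2\|e_n\|$ and Lemma 1(d), we obtain

$$\mathbb E[x_nG_n]\le2X+8B\le2d_n+12B\le5d_n+24B^\circ\le5d_n+H\xi_n^2.$$

Lemma 1(b) gives $2H\xi_n^2\le\mathbb E[x_nG_n]$. It follows that $H\xi_n^2\le5d_n$ and $\mathbb E[x_nG_n]\le10d_n$. The upper bound in Lemma 1(b), together with $\mathbb E[x_n]\le\xi_n$, now yields

$$\mathbb E[G_n]\le12H\xi_n+10d_n.\tag{13}$$

*Welfare.* All remaining sums are over $\mathcal M$. We have $W=(v_0+\sum_nz_n)+\sum_ne_n$. By Lemma 1(a), almost surely,

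$$\max_{\mathcal F}W-W(\boldsymbol f^z)\le\sum_nR_n.$$

A branch other than the regular one has probability at most $2\beta\sum_n\xi_n=\sum_n\xi_n/(2M)$. In such a branch, the welfare loss is at most $2NH\le4MH$. Therefore,

$$\mathrm{Loss}\le\sum_n\big(\mathbb E[G_n]+2H\xi_n\big).\tag{14}$$

*Individual rationality.* The negative part is subadditive, so we bound the components of the payoffs separately.

- In the regular branch, the net value of member $n$ minus its price is $e_n(\boldsymbol f^z)\ge-R_n$, since $\max e_n\ge e_n(\boldsymbol 0)=0$. The leader's net value plus the prices is nonnegative, by Lemma 1(a) and comparison with $\boldsymbol 0$.
- In any other branch, these quantities are at least $-2H$ for each member and at least $-NH$ for the leader. Since $2MH+NH\le4MH$, they contribute at most $2H\sum_n\xi_n$ in expectation.
- The fines paid by $n$ total at most $8HJ_n(z_n)$, and its expected fee is at most $H\xi_n$.
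- Each score is a loss for only one of its two parties. By Lemma 1(b) and (d), the expected absolute scores concerning $n$ total at most $H(M\theta+1/24)\xi_n^2\le H\xi_n$.

Adding these bounds gives

$$\mathrm{Short}\le\sum_n\big(\mathbb E[G_n]+4H\xi_n\big).\tag{15}$$

Substituting (13) into (14) and (15) proves (8). ∎

### C. Proof for Theorem 1

We verify (7) with $D_n=\Delta_n$. Suppose that $x_n>0$. If $J_n(z_n)\ge1$, then (7) follows from $\|e_n\|\le2H$. If $J_n(z_n)=0$, then Lemma 1(e) gives $z_n\in\bigcap_{w\ne n}\mathcal K_{n,w}$ almost surely, so $\|e_n\|\le\Delta_n$.

By the Cauchy–Schwarz inequality, $d_n\le\xi_n\sigma_n$. Lemma 2 gives $H\xi_n^2\le5\xi_n\sigma_n$, and hence $H\xi_n\le5\sigma_n$. Since $\xi_n\le1$, we also have $d_n\le\sigma_n$. Each summand in (8) is thus at most $80\sigma_n+10\sigma_n$.

If all members are covered, both quantities in (3) vanish. Their integrands are nonnegative, so they vanish almost surely. ∎

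### D. Proof for Proposition 1

*(a)* Suppose that all other organizations follow the truthful profile. A deviator's scores are zero for any sets that it submits, because the other members do not challenge. The leader's truthful bid is optimal, as shown in Appendix A.

For a member $n$, almost surely $\bigcap_{w\ne n}\mathcal K_{n,w}=\{v_n\}$, so the truthful triple gives $\Pi_n=0$. Any triple with $z_n=v_n$ gives $\Pi_n\le0$, by (11). Any triple with $z_n\ne v_n$ has $J_n(z_n)\ge1$, so (11) gives $\Pi_n\le2H-6H<0$.

*(b)* Glicksberg's theorem [24] states that a game with finitely many players, compact metric strategy sets, and continuous payoffs has a mixed NE. Create one player for each organization and each of its signals of positive probability. Every message component except $x_n$ ranges over a finite set, and expected payoffs are polynomials in the challenge levels. The theorem applies, and the resulting NE is a BNE. ∎

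### E. Proof for Proposition 3

Fix a member $n$. Let $\mathcal B_w$ be the event that $\mathcal S_{n,w}$ contains a point $z^\circ$ with $\operatorname{dist}(z^\circ,\widetilde{\mathcal K}_{n,w})>\delta$. On this event, every $z$ within $\delta/3$ of $z^\circ$ satisfies

$$\operatorname{dist}(z,\mathcal S_{n,w})\le\delta/3,\qquad\operatorname{dist}(z,\mathcal S_{n,w}\cap\widetilde{\mathcal K}_{n,w})\ge2\delta/3.$$

Thus intersecting with $\widetilde{\mathcal K}_{n,w}$ raises $\rho_n$ by at least $\omega_n$ on $\mathcal B_w$, and never lowers it. By Lemma 1(b), it raises the expected penalty in (5) by at most $H\Pr[v_n\notin\widetilde{\mathcal K}_{n,w}]$. Equilibrium requires

$$\theta\omega_n\,\mathbb E[x_n^2\mathbb 1\{\mathcal B_w\}]\le\Pr[v_n\notin\widetilde{\mathcal K}_{n,w}].$$

For $\mathcal B=\bigcup_{w\ne n}\mathcal B_w$, we obtain $\mathbb E[x_n^2\mathbb 1\{\mathcal B\}]\le\eta_n$, and hence

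$$\mathbb E[x_n\mathbb 1\{\mathcal B\}]\le\min\{1,\sqrt{\eta_n}\}\le\eta_n^{1/4}.$$

Outside $\mathcal B$, the equality $J_n(z_n)=0$ implies $\|e_n\|\le\widetilde\Delta_n$. So (7) holds with $D_n=\widetilde\Delta_n+2H\mathbb 1\{\mathcal B\}$. Lemma 2 gives $H\xi_n^2\le5\xi_n\widetilde\sigma_n+10H\sqrt{\eta_n}$. Therefore,

$$H\xi_n\le5\widetilde\sigma_n+\sqrt{10}\,H\eta_n^{1/4},\qquad d_n\le\widetilde\sigma_n+2H\eta_n^{1/4}.$$

The result follows from (8), since $16\sqrt{10}+20<71$. ∎

### F. Proof for Theorem 2

*The instance.* Let $C(\boldsymbol f)$ be the total cost in (1), and define

$$\Phi(s)=\max_{\boldsymbol f\in\mathcal F}\{sg(\boldsymbol f)-C(\boldsymbol f)\},\qquad\bar u=\inf_{g(\boldsymbol f)>0}\frac{C(\boldsymbol f)}{g(\boldsymbol f)}.$$

We have $0<\bar u<\infty$, because $g\le(\epsilon_0K/\epsilon_1^2)r$ and $C\ge r\sum_nC_n^{\rm comm}$. The function $\Phi$ is continuous. It is zero for $s\le\bar u$ and positive for $s>\bar u$.

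Let $u_i$ and $u_j$ be independent and uniform on $\{0,\bar u/k,\dots,\bar u\}$, and let all other valuations be zero. Each organization observes only its own valuation. Then exactly $i$ and $j$ are uncovered. Put $Y=2\bar u-u_i-u_j$, and

$$I_k=\mathbb E[\Phi(2\bar u-Y)],\qquad I_k'=\mathbb E[\Phi(2\bar u-3Y/2)].$$

Here $I_k$ is the optimal expected welfare. As $k\to\infty$, the law of $Y$ converges to that of a sum of two independent uniform variables on $[0,\bar u]$. Its density on $[0,\bar u]$ is $y/\bar u^2$. Thus, using a change of variable for the second limit,

$$I_k\to I=\int_0^{\bar u}\Phi(2\bar u-y)\frac{y}{\bar u^2}\,dy>0,\qquad I_k'\to\frac49I.$$

Fix $k$ such that $I_k-2I_k'>0$.

*Information rents.* First take $\lambda=1$. Consider any BNE as in the theorem, and let $\overline W$ be its expected welfare. For $n\in\{i,j\}$, let $\phi_n(u)$ be the expected payoff given $u_n=u$. A type can imitate the next lower type, so independence gives

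$$\phi_n(u+\bar u/k)\ge\phi_n(u)+(\bar u/k)\,\mathbb E[g(\boldsymbol f)\mid u_n=u].$$

Summing these inequalities and averaging over $u_n$ yields

$$\mathbb E[\phi_n(u_n)]\ge\phi_n(0)+\mathbb E[(\bar u-u_n)g(\boldsymbol f)].$$

Since $\Pr[u_n=0]=1/(k+1)$, we have $\phi_n(0)\ge-(k+1)\mathbb E[(v_n(\boldsymbol f)+m_n)^-]$. The expected payoff of any other organization is at least minus its expected negative part. As there is no expected subsidy,

$$\overline W\ge\mathbb E[Yg(\boldsymbol f)]-(k+1)\,\mathrm{Short}.\tag{16}$$

On the other hand, the definition of $\Phi$ gives

$$\overline W-\tfrac12\mathbb E[Yg(\boldsymbol f)]=\mathbb E\big[(2\bar u-3Y/2)g(\boldsymbol f)-C(\boldsymbol f)\big]\le I_k'.\tag{17}$$

By (16) and (17), $\overline W-(k+1)\mathrm{Short}\le2I_k'$. Since $\mathrm{Loss}=I_k-\overline W$,

$$\mathrm{Loss}+\mathrm{Short}\ge\frac{I_k-2I_k'}{k+1}>0.$$

Multiplying the net values by $\lambda$ multiplies both this lower bound and $\sigma_i+\sigma_j$ by $\lambda$. Their ratio is the required constant $c$. ∎

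### G. Proof for Corollary 1

Use the instance of Appendix F. For each $n\in\{i,j\}$, independently draw $\alpha_n$ uniformly modulo $k+1$. Give $\alpha_n$ to one peer of $n$, and give $ku_n/\bar u-\alpha_n$ modulo $k+1$ to another peer of $n$. These two shares determine $u_n$.

The shares held by any single organization are jointly independent of $(u_i,u_j)$. If the others ignore their shares, an organization's own shares serve only as private randomness. Hence the original BNE, with all shares ignored, remains a BNE. By Theorem 2, it violates P1 or P2. ∎
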